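# The Price of a Random Sample Length in the Influence Maximization Algorithm IMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen observed that the analysis of IMM applies a bound proved for every fixed number of reverse-reachable sets to a random number of them. We ask whether the two can actually differ. We construct networks on which every sufficiently large fixed number gives a nearly optimal seed set, while the number chosen by IMM gives a ratio close to $1-1/e$, each with probability tending to one. We also show that, for seed budget $k$ polynomial in the network size, the worst-case factor by which a stopping rule can inflate the failure probability of greedy selection is $k$, up to logarithmic factors.

## 1 Introduction

The IMM algorithm of Tang, Shi and Xiao [12] uses a sequence of reverse-reachable (RR) sets to decide how many RR sets it needs. It then selects seeds greedily from that same sequence. Chen [4] pointed out that their guarantee for greedy selection concerns a fixed length, and so cannot simply be applied to this random length. He proposed two workarounds: draw a new sequence for the final selection, or pay a union bound over all possible lengths.

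That note exposes a gap in a proof. It contains no network on which the random length changes the outcome, and its experiments find no difference in influence spread. This leaves a natural question. *If greedy selection performs well on a given network at every fixed length, must it perform well at the length IMM chooses? If not, by what factor can its failure probability grow?*

The answer to the first question is no. There are networks on which the first workaround is asymptotically optimal while IMM is close to the worst case of the greedy algorithm. The same holds with the second workaround in place of IMM. For the second question, we bound the factor for arbitrary stopping rules, saving a factor of order $n$ over the union bound of [4]. We then show that this bound is tight up to logarithmic factors.

### 1.1 Background and Related Work

Influence maximization [8] asks for $k$ seeds in an $n$-node network that maximize the influence spread $\sigma(S)$. We write $OPT$ for the maximum. Borgs et al. [3] reduced the problem to maximum coverage on sampled RR sets. TIM [13] estimates the sample size from separate samples, as does Zhang's recent algorithm [14], whose running time is nearly linear for every budget. IMM reuses its samples. Analytical gaps in the related stop-and-stare algorithm are discussed in [7].

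These works concern the worst-case ratio $1-1/e-\varepsilon$, whereas we compare fixed and random lengths on the same network. Hassidim and Singer [5] show that greedy selection can fail under noisy evaluations, but do not study a data-dependent sample size. We know of no earlier separation between fixed and random lengths for greedy selection.

We borrow four ideas:

- Our upper bound is a backwards analysis in the sense of Seidel [11].
- Greedy set cover is known to be P-complete [2], so it can simulate circuits. Our simulation must also tolerate sampling noise and occupy only a small part of the spread.
- Our grids adapt the standard tight example for greedy coverage [6].
- Finding exceptional times by a second moment argument is familiar from dynamical sensitivity [1].

## 2 Description of the Question

### 2.1 Brief Description of IMM and the Workarounds

An RR set consists of the nodes that reach a uniformly random *root* in a random live-edge graph. It meets a set $S$ with probability $\sigma(S)/n$. Let $\mathcal R_0=(R_1,R_2,\ldots)$ be independent RR sets, and let $\mathcal R_0[\theta]$ be the prefix of length $\theta$.

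The NodeSelection procedure makes $k$ steps. Each step adds the node that meets the most uncovered RR sets, with ties broken by a fixed order of the nodes. We write $S_\theta$ for its output on $\mathcal R_0[\theta]$.

Logarithms are natural unless a base is shown. With $\varepsilon'=\sqrt2\,\varepsilon$, IMM [12] defines

$$\lambda'=\frac{(2+\frac23\varepsilon')\left(\log\binom nk+\ell\log n+\log\log_2 n\right)n}{\varepsilon'^2},$$

$$\lambda^*=\frac{2n}{\varepsilon^2}\left((1-\tfrac1e)\sqrt{\ell\log n+\log2}+\sqrt{(1-\tfrac1e)\left(\log\tbinom nk+\ell\log n+\log 2\right)}\right)^2.$$

In iteration $i<\log_2 n$, it takes $\theta_i=2^i\lambda'/n$ RR sets and computes the fraction $f$ covered by $S_{\theta_i}$. If $f\ge(1+\varepsilon')/2^i$, it sets $LB=nf/(1+\varepsilon')$ and leaves the loop. If this never happens, $LB=1$. It then extends the sequence to length $\tilde\theta=\max\{\theta_i,\lambda^*/LB\}$ and returns $S_{\tilde\theta}$. Lengths are rounded up, which changes them by at most one.

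Workaround 1 of [4] makes the final selection on an independent sequence of length $\lambda^*/LB$. Workaround 2 runs IMM with $\ell$ increased by a bounded amount $\gamma$, chosen so that $n^\gamma\ge\lceil\lambda^*\rceil$.

### 2.2 Summary of the Results

The first two theorems use the following setting. Fix $\eta>0$ and $\varepsilon\in(0,1/2]$, and let $\ell=\ell(n)\ge1$ be bounded. Fix $c\in(0,c_0]$, where $c_0\le1/4$ is a positive constant depending only on $\eta$. Let $k=\lfloor n^c\rfloor$, with $n$ sufficiently large. Implicit constants may depend on the fixed parameters.

Let $N=\theta_1$ be the length used in the first iteration. Then $6k\log n\le N=O(k\log n)$. Moreover,

$$\frac{\lambda^*}{\lambda'}\longrightarrow\frac{2(1-1/e)}{1+\sqrt2\,\varepsilon/3}\in[1.02,\,1.27], \tag{1}$$

so $\lambda^*/n\ge N/2$. The range $\theta\ge N/2$ therefore includes every $\theta\ge\lambda^*/OPT$, and every length that Workaround 1 can use.

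**Theorem 1.** *There is an independent cascade network on $n$ nodes with the following properties.*

*(a) For every fixed $\theta\ge N/2$, we have $\sigma(S_\theta)\ge(1-1/\log n)\,OPT$ with probability $1-O(k^{-1/2}\log^{16}n)$. The output of Workaround 1 satisfies the same bound.*

*(b) The output of IMM satisfies $\sigma(S_{\tilde\theta})\le(1-1/e+\eta)\,OPT$ with probability $1-O(1/\log n)$.*

Since any bounded $\ell$ is allowed, part (b) also applies to Workaround 2. Thus the two workarounds are not interchangeable. The bad outputs still have ratio at least $1-1/e$, so the theorem does not contradict the worst-case claim of [12]. It shows that the general inference from fixed to random lengths is false, even for IMM's own stopping rule.

Other stopping rules can exploit much rarer failures.

**Theorem 2.** *There is an independent cascade network on $n$ nodes with the following properties.*

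*(a) For every fixed $\theta\ge N/2$, the set $S_\theta$ is optimal with probability $1-O(k^{-1}\log^{12}n)$.*

*(b) There is a stopping time $\tau\in[N,2N]$ such that $\sigma(S_\tau)\le(1-1/e+\eta)\,OPT$ with probability $1-O(1/\log n)$.*

The matching upper bound holds for all networks and parameters.

**Theorem 3.** *Let $\mathcal B$ be any family of $k$-sets, and let $1\le a\le b$ be integers. Suppose that $\delta\in(0,1]$ and $\Pr\{S_\theta\in\mathcal B\}\le\delta$ for each fixed $\theta\in[a,b]$. Put*

$$\Lambda=\max\left\{\frac{6b\cdot OPT}{n},\ \log_2\frac{\binom nk}{\delta}\right\}.$$

*Then $\Pr\{\exists\,\theta\in[a,b]:S_\theta\in\mathcal B\}\le\left(2+\Lambda\log(b/a)\right)\delta$.*

For lengths of order $\lambda^*/OPT$ and $\delta\ge n^{-O(\ell)}$, the factor is $O(\lambda^*/n)$, compared with $\lceil\lambda^*\rceil$ in [4]. On $[N,2N]$ in the setting above, it is $O(k\log n)$. Theorem 2 shows that it can be $\Omega(k/\log^{12}n)$.

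## 3 An Upper Bound for Every Random Length

**Proof of Theorem 3.** Suppose that $R_\theta$ does not meet $S_\theta$. Deleting $R_\theta$ leaves the gain of each chosen node unchanged at its step, and increases no other gain. Since ties follow a fixed order, induction on the steps gives $S_{\theta-1}=S_\theta$.

Let $C_\theta$ be the number of sets in $\mathcal R_0[\theta]$ that meet $S_\theta$. Both $S_\theta$ and $C_\theta$ are symmetric functions of $R_1,\ldots,R_\theta$. For $a<\theta\le b$,

$$\begin{aligned}
&\Pr\{S_\theta\in\mathcal B,\ S_{\theta-1}\notin\mathcal B,\ C_\theta\le\Lambda\}\\
&\le\Pr\{S_\theta\in\mathcal B,\ C_\theta\le\Lambda,\ R_\theta\cap S_\theta\ne\emptyset\}\\
&=\mathbb E\left[\mathbb I\{S_\theta\in\mathcal B,\ C_\theta\le\Lambda\}\cdot C_\theta/\theta\right]&&\{\text{exchangeability}\}\\
&\le\delta\Lambda/\theta .
\end{aligned}$$

A binomial variable with mean at most $\Lambda/6$ reaches $\Lambda$ with probability at most $2^{-\Lambda}$ [9, Theorem 4.4]. Hence, except with probability $\binom nk2^{-\Lambda}\le\delta$, no $k$-set meets $\Lambda$ or more sets of $\mathcal R_0[b]$. In that case $C_\theta\le\Lambda$ for all $\theta\le b$.

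Splitting according to the first $\theta\in[a,b]$ with $S_\theta\in\mathcal B$ now gives the bound $2\delta+\sum_{\theta=a+1}^b\delta\Lambda/\theta$. ∎

For IMM's own rule, a similar saving follows by counting. Suppose it leaves the loop in iteration $i$ with $C$ sets covered. Then $\tilde\theta$ is determined by $(i,C)$, and it equals $\theta_i$ whenever $C>(1+\varepsilon')\lambda^*/n$. So $\tilde\theta$ takes only $O((\lambda^*/n)\log n)$ values, and the union bound in Workaround 2 needs only these. For $k=\lfloor n^c\rfloor$, this lowers $\gamma$ from $1+c+o(1)$ to $c+o(1)$.

## 4 Networks on Which the Random Length Matters

We make NodeSelection evaluate a Boolean circuit. Its inputs are fluctuations in the sample, and its outputs decide how well the remaining seeds are chosen.

For Theorem 1, the circuit reads a random tag and estimates the sample length. It raises an alarm only if the length matches the tag, which is unlikely at any fixed length. When there is no alarm, it adjusts the coverage so that IMM goes on to request precisely a matching length.

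### 4.1 The Construction

Put
$$F^*=\frac{(1+\varepsilon')\lambda^*}{nN}.$$
By (1), we have $0.6\le F^*\le0.9$ and $F^*\ge1.01(1+\varepsilon')/2$. If IMM leaves the loop in its first iteration with covered fraction $f$, then
$$\lambda^*/LB=NF^*/f. \tag{2}$$

The network consists of $O(k)$ *selectors*, some disjoint sets of nodes called *cells*, and isolated nodes. A selector *points to* a cell if it has an edge of probability one to every node in the cell. There are no other edges. The *mass* of a set of nodes is its size divided by $n$. We express masses in a unit $u$, chosen below.

For an integer $h\ge4$, let $\beta=2/(2h-1)$ and $q=1-\beta$. Since $q^h\to1/e$, we can fix $h$ so that
$$1-q^h+16/h\le1-1/e+\eta. \tag{3}$$

There are three kinds of components. Gates have positive integer levels, and grids have level zero.

**Wires.** A wire runs from a gate to a *reader* of lower level $j$. It consists of two cells, numbered 0 and 1, each of mass $(j+1)u/4$. It carries the value $x$ when cell $x$ is uncovered and the other cell is covered.

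**Gates.** A gate has at most two input wires and at most two output wires, and computes a Boolean function $\varphi$. At level $j$ it has a private *core* cell of mass $2j^2u$.

It has one selector for each assignment $x$ to its inputs. This selector points to the core, to cell $x_i$ of the $i$-th input wire, and to cell $1-\varphi(x)$ of each output wire. Constants are gates without inputs.

A *coin* is a special gate with no input, one output wire, and two selectors $v_0,v_1$. The selector $v_x$ points to the core and to cell $1-x$ of the wire. In the tie-breaking order, $v_1$ precedes $v_0$.

**Grids.** A grid has $h$ rows and $h+1$ columns of cells. A cell in column $t\le h$ has mass $\beta q^{t-1}u$, and a cell in the last column has mass $q^hu$. Thus each row has mass $u$.

Each row, and each of the first $h$ columns, has a selector pointing to its cells. The grid has one input wire. The selector of row 1 also points to cell 0 of this wire, and the selector of column 1 also points to cell 1.

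**Assembly.** Set
$$s=\left\lfloor \frac{k}{\log^7n}\right\rfloor,\quad D=\lceil\log^3n\rceil,\quad L=2^{\lceil\frac12\log_2k\rceil},\quad B=\left\lfloor\frac{k-s}{(h+1)L}\right\rfloor .$$
Take any circuit with at most $s$ gates, depth $O(\log^2n)$ and $B$ output wires, whose inputs are coins. Copy each output to $L$ grids through a complete binary tree of gates at levels $1,\ldots,\log_2L$. There are $g=BL=(1-o(1))k/(h+1)$ grids.

Place the coins at level $D+1$, and let each be read by a copying gate at level $D$. We count these among the circuit's gates. Place its other gates above the trees and below level $D$, with levels decreasing along wires. Finally, add $o(k)$ constant gates without wires at level 1, so that
$$(\text{number of gates})+hg=k.$$

The grid cells have total mass $hgu$. The remaining cells have total mass at most
$$\frac{gu}2+gu\sum_{j\ge1}2^{-j}\left(2j^2+\frac{j+1}2\right)+O(sD^2u)+o(ku)\le15gu. \tag{4}$$

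Choose the largest $u$ for which $un$ is a multiple of $4(2h-1)^h$ and the total cell mass $F$ is at most $F^*$. Then all cells have integer sizes, $F=F^*-O(k/n)$, and $0.15/k\le u=O(1/k)$. Isolated nodes bring the number of nodes to $n$.

The unit $u$ depends only on the wiring. We may therefore choose the values of the constant gates after $u$ is known.

### 4.2 NodeSelection Evaluates the Circuit

For a coin, let $X(\theta)$ be the number of the first $\theta$ roots in $\text{cell }0\cup\{v_1\}$, minus the number in $\text{cell }1\cup\{v_0\}$. The *value* of the coin is 1 if $X(\theta)\ge0$, and 0 otherwise. We call these two sets its *sides*. Each side has mass
$$w=(D+1)u/4+1/n=\Theta(k^{-1}\log^3n).$$

Let $\xi>0$ be a small constant depending only on $h$. A prefix of length $\theta$ is *typical* if:

- every cell of mass $\mu$ contains $\theta\mu$ roots, up to an error of $\xi\theta\sqrt{u\mu}$; and
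- every node is the root of at most $\xi\theta u$ sets.

For $\theta\ge N/2$ we have $\theta u\ge\frac13\log n$. All cells have mass $\Omega(u)$, so we may assume $\xi\sqrt{u/\mu}\le1$. By Chernoff bounds, a given cell violates its condition with probability at most $2e^{-\xi^2\theta u/3}\le2n^{-\xi^2/9}$. A given node violates its condition with probability at most $(e/(\xi un))^{\xi\theta u}=n^{-\Omega(\log n)}$.

There are $O(k)$ cells. Taking $c_0=\min\{1/4,\xi^2/50\}$ gives
$$\Pr\{\mathcal R_0[\theta]\text{ is not typical}\}\le k^{-4}\qquad\text{for every }\theta\ge N/2. \tag{5}$$

**Lemma 4.** *Suppose that $\mathcal R_0[\theta]$ is typical, and evaluate the circuit on the coin values. Then $S_\theta$ consists of $k$ selectors. It covers every cell except the last column of each grid whose input is 1.*

The proof is in the appendix. Let $\kappa=Lhq^hu=\Theta(k^{-1/2})$. If $y$ outputs of the circuit equal 1, the lemma gives
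$$\sigma(S_\theta)=(F-y\kappa)n+k. \tag{6}$$

Clearly $OPT\le Fn+k$, and selecting all rows shows that $OPT\ge hgun$. If all outputs equal 1, then (3) and (4) give
$$\frac{\sigma(S_\theta)}{OPT}\le\frac{((1-q^h)h+15)gun+k}{hgun}\le1-\frac1e+\eta. \tag{7}$$

### 4.3 Treatment of the Coins

It is convenient to let the RR sets arrive in a Poisson process of rate one. In this *Poisson model* the coins are independent. At time $t$, each $X(t)$ is the difference of two independent Poisson variables with mean $wt$. By Fourier inversion,
$$z(t):=\Pr\{X(t)=0\}=\frac1\pi\int_0^\pi e^{-2wt(1-\cos\phi)}\,d\phi .$$
This function is decreasing. Since $2\phi^2/\pi^2\le1-\cos\phi\le\phi^2/2$ on $[0,\pi]$, for $wt\ge1$ we have
$$z(t)=\Theta((wt)^{-1/2}),\qquad -z'(t)=\Theta(t^{-1}(wt)^{-1/2}).$$

A coin equals 1 with probability $p(t)=(1+z(t))/2$. As $wN=\Theta(\log^4n)$, we obtain
$$z(t)=\Theta(\log^{-2}n),\qquad -p'(t)=\Theta\!\left(\frac1{N\log^2n}\right)\qquad\text{for }t\in[N/2,2N]. \tag{8}$$
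In particular, coins are slightly biased, and their bias reveals the length.

**Lemma 5.** *An event determined by the coin values has probability, at fixed length $\theta$, at most a constant times its probability in the Poisson model at time $\theta$.*

**Proof.** The fixed-length law is the Poisson law conditioned on exactly $\theta$ arrivals. This condition has probability $\Theta(\theta^{-1/2})$.

The sides of all coins have total mass at most $2sw=o(1)$. The number of arrivals elsewhere is an independent Poisson variable with mean at least $\theta/2$. Hence, given any counts on the sides, the condition has probability $O(\theta^{-1/2})$. Bayes' rule completes the proof. ∎

### 4.4 Proof of Theorem 1

**The circuit.** Put
$$m=\lfloor k/\log^{10}n\rfloor,\qquad \Delta=\lceil\log^{10}n\rceil,\qquad T=\sqrt m\log n.$$
Let $K=2^r$ be the largest power of two not exceeding $\sqrt k/\log^{16}n$. Then $K\Delta\le B$ and $K\Delta\kappa=\Theta(\log^{-6}n)$.

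The circuit reads a *tag* $J\in\{1,\ldots,K\}$ from $r$ coins. It also computes the sum $W$ of $m$ further coins. For $0\le i\le K$, define
$$F_i=F-i\Delta\kappa,\qquad t_i=NF^*/F_i,\qquad I_i=[mp(t_i)-T,\ mp(t_i)+T].$$
The circuit raises an *alarm* if $W\in I_J$. In that case all its outputs are 1. Otherwise exactly the first $J\Delta$ outputs are 1.

A tree of adders and $O(K+B)$ comparisons implement this with $O(m+\sqrt k\log n)\le s$ gates and depth $O(\log^2n)$. The integer endpoints of the intervals are supplied by constant gates, so the wiring does not depend on $u$.

We have $t_0=N+o(1)$ and $t_{i+1}-t_i=\Theta(N\Delta\kappa)$. By (8),
$$m\left(p(t_i)-p(t_{i+1})\right)=\Theta\!\left(\frac{m\Delta}{\sqrt k\log^2n}\right)=\Theta(T\log^2n).$$
Thus the intervals $I_0,\ldots,I_K$ are pairwise disjoint.

**Part (a).** Fix $\theta\ge N/2$, and consider the Poisson model at time $\theta$. Given $W$, at most one tag raises the alarm. The tag is independent of $W$, and each of its values has probability at most
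$$p(\theta)^r=2^{-r}(1+O(\log^{-2}n))^r=O(1/K).$$
By Lemma 5, the alarm has probability $O(1/K)$ at fixed length $\theta$ as well.

On a typical prefix without an alarm, (6) gives
$$\sigma(S_\theta)\ge(F-K\Delta\kappa)n+k\ge(1-1/\log n)\,OPT.$$
Together with (5), this proves the fixed-length claim. The length used by Workaround 1 is at least $N/2$ and is independent of its final sequence. Conditioning on that length proves the remaining claim.

**Part (b).** Let $N'=\lceil t_K+\sqrt N\log^2n\rceil=N(1+O(\log^{-6}n))$. Let $U_i$ be the union of the cells covered, according to Lemma 4, when exactly the first $i\Delta$ outputs are 1. This is a deterministic set of mass $F_i$. Consider four events.

1. Every prefix with length in $[N,N']$ is typical, and none of the first $N$ roots is a selector. By (5), this fails with probability $O(Nk^{-4}+Nk/n)$.
2. $|W(\theta)-mp(\theta)|\le T/2$ for every $\theta\in[N,N']$. By Hoeffding's inequality and Lemma 5, this fails with probability $O(Ne^{-\frac12\log^2n})$.
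3. For every $i$, the fraction of the first $N$ roots lying in $U_i$ is within $\log n/\sqrt N$ of $F_i$. By Hoeffding's inequality, this fails with probability $O(Ke^{-2\log^2n})$.
4. No root numbered $N+1,\ldots,N'$ lies in a side of a tag coin. This fails with probability at most $2rw(N'-N)=O(1/\log n)$.

Assume that all four hold. By event 4, the tag has a single value $J$ throughout $[N,N']$.

If $\theta\in[N,N']$ and $\theta=t_i+O(\sqrt N\log n)$, then (8) gives
$$m|p(\theta)-p(t_i)|=O(T\sqrt{m/N})=o(T).$$
By event 2, this implies
$$W(\theta)\in I_i. \tag{9}$$

Apply (9) with $\theta=N$ and $i=0$. Since $I_0\cap I_J=\emptyset$, there is no alarm in the first iteration of IMM. By Lemma 4 and events 1 and 3, that iteration covers a fraction
$$f=F_J+O(\log n/\sqrt N)=(1-o(1))F^*.$$
This exceeds $(1+\varepsilon')/2$, so IMM leaves the loop. By (2),
$$\lambda^*/LB=t_J+O(\sqrt N\log n).$$

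Now $t_J-N=\Omega(N\Delta\kappa)=\Omega(\sqrt k\log^{11}n)$, which is much larger than $\sqrt N\log n$. Hence $\tilde\theta\in[N,N']$ and $\tilde\theta=t_J+O(\sqrt N\log n)$.

Apply (9) again, with $\theta=\tilde\theta$ and $i=J$. The alarm is raised in the final call to NodeSelection, and (7) proves the claim. ∎

### 4.5 Proof of Theorem 2

Here we use an alarm that is rare at each length but decorrelates quickly. Keep $m$ as above, and put
$$G=\lceil\log^{12}n\rceil,\qquad M=\lfloor N/(2G)\rfloor.$$
Let $K=2^r$ now be the largest power of two not exceeding $M/\log n$, so that $K=\Theta(k/\log^{12}n)$.

Use $r$ disjoint groups of $m$ coins. Give a coin the sign $+1$ if its value is 1, and $-1$ otherwise. The alarm is raised if the product of the signs in every group is $+1$. All outputs equal the alarm bit. This takes $O(rm+B)\le s$ gates and depth $O(\log n)$.

**Part (a).** In the Poisson model at time $t\ge N/2$, each group product has mean $z(t)^m\le2^{-m}$. The alarm therefore has probability $(1+o(1))/K$. On a typical prefix without an alarm, (6) gives $\sigma(S_\theta)=Fn+k$, which is optimal. Lemma 5 and (5) prove the claim.

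**Part (b).** In the Poisson model, consider the $M$ times $5N/4+iG$ for $1\le i\le M$. Let $t<t'$ be two of them.

A coin changes sign if $X(t)=0$ and its increment over $(t,t']$ is negative. This has probability
$$z(t)\,\frac{1-z(t'-t)}2\ \ge\ z(2N)\,\frac{1-z(G)}2\ \ge\ \frac{z(2N)\,wG}2 .$$
The last step uses $1-z(G)\ge2wGe^{-2wG}$ and $wG=o(1)$. The coin keeps its sign if $X(t)$ and the increment are both nonnegative, which has probability at least $1/4$.

So the product of its signs at $t$ and $t'$ has expectation between $-1/2$ and $1-z(2N)wG$. For a whole group, the corresponding expectation has absolute value at most
$$(1-z(2N)wG)^m=e^{-\Omega(\log^3n)}.$$

Let $\chi,\chi'$ be the products of one group at the two times. Then
$$\Pr\{\chi=\chi'=1\}=\tfrac14\left(1+\mathbb E\chi+\mathbb E\chi'+\mathbb E\chi\chi'\right)=\tfrac14\left(1\pm e^{-\Omega(\log^3n)}\right).$$
The groups are independent. Thus the probability of alarms at both times is $1+O(1/n)$ times the product of their separate probabilities.

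Let $Z$ count the alarms at the $M$ times. We have $\mathbb EZ\ge(1-o(1))\log n$, and Chebyshev's inequality gives
$$\Pr\{Z=0\}\le\frac1{\mathbb EZ}+O(1/n)=O(1/\log n).$$

Except with probability $e^{-\Omega(N)}$, the number of arrivals at each of these times lies in $[N,2N]$. By (5), all prefixes with these lengths are typical except with probability $O(Nk^{-4})$.

Let $\tau$ be the first length in $[N,2N]$ at which the alarm is raised, or $2N$ if there is none. This is a stopping time, and (7) proves the claim. ∎

## 5 Conclusion

The distinction between fixed and random lengths drawn in [4] can change IMM's approximation ratio from $1-o(1)$ to nearly $1-1/e$. A guarantee proved for a particular network or class of networks at each fixed length therefore does not automatically carry over to IMM. It does carry over to Workaround 1.

For $k=\lfloor n^c\rfloor$ with small $c$, and lengths of order $\lambda^*/OPT$, the worst-case inflation of the failure probability over all stopping rules is $k^{1+o(1)}$. For IMM's own rule we have shown only that it lies between $k^{1/2-o(1)}$ and $k^{1+o(1)}$, and the exact exponent remains open. Our networks are asymptotic worst-case constructions and use a fixed tie-breaking order. They do not suggest that the effect is visible on ordinary data sets.

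## Appendix: Detailed Proof of Lemma 4

We follow the steps of the greedy algorithm [10] on a typical prefix. As long as only selectors have been chosen, each cell is either entirely covered or entirely uncovered.

Define the *nominal gain* of a selector as the mass of its uncovered cells divided by $u$. Other nodes have nominal gain zero. The actual gain of an unchosen selector counts the roots in those cells and at the selector itself. The actual gain of any other node is at most the number of roots at that node.

A selector points to at most $h+2$ cells. Suppose a node has nominal gain at most $4j^2$, where $j\ge1$. By typicality, its actual gain divided by $\theta u$ differs from its nominal gain by at most $(2h+5)\xi j$.

Every comparison below involves nominal gains at most $4j^2$ and has a margin of at least $\mu_1j$, where $\mu_1>0$ depends only on $h$. In the grid phase we take $j=1$. Choosing $\xi<\mu_1/(4h+10)$ makes each comparison valid for the actual gains.

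**Gate phase.** Say that a gate has *fired* once one of its selectors has been chosen. We show by induction that the gates fire in nonincreasing order of level, once each, before any other node is chosen. We also show that each gate uses its *correct* selector, the one matching its input values or, for a coin, its value.

Let $j$ be the highest level containing an unfired gate. All input wires of such a gate already carry their correct values, and its output wires are untouched. The nominal gains are as follows.

- The correct selector of an unfired level-$j$ gate has gain between $2j^2$ and $2j^2+j+\frac12$. Unless the gate is a coin, each of its other selectors has gain smaller by at least $(j+1)/4$.
- A selector of a gate below level $j$ has gain at most $2(j-1)^2+j-\frac12\le2j^2-j$. This case arises only when $j\ge2$.
- A grid selector has gain at most $h\beta+\frac14<1.4$.
- For a fired gate, the core and both cells of each input wire are covered. Its remaining selectors can gain only from output wires that have not yet been read. Their gain is therefore at most $(j+1)/2$.

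The next choice is thus a selector of an unfired level-$j$ gate. If the gate is not a coin, it is the correct selector. If it is a coin, the actual gain of $v_1$ minus that of $v_0$ is exactly $X(\theta)$, so the correct selector is again chosen.

This selector covers the core and the remaining input cells, and it writes the correct value on each output wire. The induction is complete.

**Grid phase.** Exactly $hg$ steps remain. Call a selector *intended* if it is one of the following:

- row 1 of an unstarted grid with input 0;
- an unchosen row of a started grid with input 0;
- the first unchosen column of a grid with input 1.

We show by induction that every step chooses an intended selector.

In an unstarted grid with input 0, row 1 has gain $5/4$ and every other selector has gain at most $h\beta\le8/7$. Once a row has been chosen, the unchosen rows have gain 1 and the columns have gain at most $(h-1)\beta<1$.

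In a grid with input 1, suppose the first $t<h$ columns have been chosen. The next column has gain $h\beta q^t$, plus $1/4$ if $t=0$. The rows have gain $q^t$, and later columns have gain at most $h\beta q^{t+1}$. Since $h\beta>1$, the next column is strictly best.

Every intended selector has gain at least $q^{h-1}$. In a grid that has already received $h$ choices, every selector has gain at most $q^h$.

Finally, a remaining gate selector has gain at most $1/2$. Its gain is positive only if some grid is unstarted, and that grid offers a gain of at least $5/4$.

Thus every unintended node is beaten by an intended selector, and the remaining steps give exactly $h$ choices to each grid. A grid with input 0 is covered completely. A grid with input 1 is covered except for its last column. All cores and wires are covered, which proves the lemma. ∎
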